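# The Capacity and Reliability Function of Error-Correcting Output Codes at Positive Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-correcting output coding (ECOC) classifies into $M$ categories by combining $N$ binary classifiers. For classifiers whose log-odds carry Gaussian noise of variance $\sigma^2$, Kumoi, Yagi, Kobayashi and Hirasawa bounded the excess error rate $\Delta$ through the Hamming distance. They found its exponent for $n$-vs-rest codes, whose rate $\ln M/N$ tends to zero.

We prove a coding theorem at positive rates for the same model and decoder, optimized over all code word tables. We assume only that the largest posterior leads by a margin $\lambda$. When the noise exceeds an explicit level, we determine the capacity exactly, and the reliability function exactly on an interval of rates below capacity. For every $\lambda$ and $\sigma$ we determine its limit at rate zero. For $\sigma\ge1.263$ and $\lambda\to0$ we determine the whole curve: it is a straight line, corresponding to
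$$N\sim\sigma^2\bigl(3.088\ldots\,\lambda^{-1}\ln M+\lambda^{-2}\ln(1/\Delta)\bigr).$$
The exponents are attained on all but a vanishing fraction of the inputs, and the converses hold for every decoder. We also find the exponents of the Hadamard and Exhaustive codes, which had been left open.

## 1 Introduction

ECOC assigns a binary code word to each category and trains one binary classifier per bit (Dietterich & Bakiri, 1995; Allwein et al., 2000). Its cost is the number of classifiers, so a basic question is how few suffice to approach the Bayes (MAP) error rate.

Kumoi et al. (2026, Theorem 1) analyzed ECOC under Gaussian log-odds noise. They bound the excess error rate of $n$-vs-rest ($n$vR) codes of distance $d$ by $(M-1)e^{-\kappa d}$. For general tables, their upper bound needs a condition that puts more than half of the posterior mass on the side of the MAP category in every column. Their lower bound involves one competitor and does not grow with $M$. The exponents are shown to meet for $n$vR codes with fixed $n\ge2$, which use at least $\binom M2$ classifiers, and for posteriors with two non-vanishing entries. The largest usable rate and the best exponent at a given rate are not determined.

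This paper addresses both questions. Its contributions are the following.

1. We identify an equivalent binary-input Gaussian channel whose amplitude depends on the fraction of ones in a column (Section 3).
2. We show that a posterior with one peak maximizes the mean odds against the MAP category. This gives an upper bound at positive rates for every posterior with margin $\lambda$ (Section 4).
3. We prove converses for all tables and decoders, including a sphere-packing bound (Sections 5 and 6).
4. We combine these into the capacity and reliability function, and evaluate the Hadamard and Exhaustive codes (Section 7).

**Related work.** As reported by Kumoi et al. (2026), Kobayashi et al. (2024) gave an achievable exponent of the form $N(c-R)$ for random tables. Kumoi (2026) showed that noiseless product decoding always returns the MAP category only for unions of $n$vR codes, so short tables need a restriction such as a margin. Hirasawa et al. (2026) studied the distances of those unions. Papageorgiou et al. (2026) analyzed logarithmically many hyperplane classifiers in a different model, with Gaussian class centers.

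The order $\lambda^{-1}\ln M$ is familiar from the count-min sketch (Cormode & Muthukrishnan, 2005), which Medini et al. (2019) applied to classification. Our contribution is the exact limits under noise. Using separate measurements to identify and to compare large entries is an idea from sparse recovery (Gilbert et al., 2012). From channel coding we use the random-coding method of Gallager (1968), Plotkin's averaging of distances, and the change-of-measure approach to sphere packing through Augustin information (Haroutunian, 1968; Nakiboğlu, 2020). The classical theorems do not apply directly, because here the channel depends on the table and the competing code words enter the received signal.

## 2 Problem Setting

### 2.1 Tables, noise and decoding

We use the model of Kumoi et al. (2026). A *table* is a matrix $W\in\{0,1\}^{M\times N}$ with distinct rows, no constant column, and no two equal or complementary columns. For a posterior $\theta=(\theta_1,\dots,\theta_M)$ with positive entries, classifier $j$ outputs the log-odds
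$$Y_j=\operatorname{logit}\Bigl(\sum_i w_{ij}\theta_i\Bigr)+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.}$$
The *product decoder* returns the index $\hat\imath$ maximizing $L_i=\sum_jw_{ij}Y_j$. Complementing a column does not change the law of $\hat\imath$, so we fix no orientation of the columns.

For $0<\lambda<1$, let $\Omega(\lambda)$ be the set of posteriors whose largest entry exceeds every other by at least $\lambda$. Put
$$a=\ln\frac{1+\lambda}{1-\lambda},\qquad \kappa=\frac{a^2}{2\sigma^2},\qquad \beta=\frac{\lambda}{1-\lambda},\qquad \gamma=\frac{\lambda}{(1-\lambda)^2}.$$
Thus $\kappa$ is the constant $\kappa_2$ of Kumoi et al. We write $H$ for the binary entropy in nats and $\Phi$ for the standard normal distribution function.

### 2.2 The excess error rate

The excess error rate is $\Delta(\theta)=\max_i\theta_i-\mathbb E\,\theta_{\hat\imath}$. Let $P_e(\theta)$ be the probability of missing the MAP category. For any decoder and any $\theta\in\Omega(\lambda)$,
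$$\lambda P_e(\theta)\le\Delta(\theta)\le P_e(\theta).\tag{1}$$

When one posterior is under discussion, we label its MAP category $1$. Let $x_j\ge\theta_1>\lambda$ be the mass on the side of category 1 in column $j$, and let $o_j=(1-x_j)/x_j$ be the odds against that side. With $\varepsilon_j'=(1-2w_{1j})\varepsilon_j$,
$$L_k-L_1=\sum_{j:\,w_{kj}\ne w_{1j}}(\ln o_j+\varepsilon_j').\tag{2}$$
Write $-S_k$ for the mean of (2) and $d_{1k}$ for the Hamming distance between rows $1$ and $k$. As in Kumoi et al. (2026), if $S_k\ge0$ then
$$P(L_k\ge L_1)=\Phi\Bigl(-\frac{S_k}{\sigma\sqrt{d_{1k}}}\Bigr)\le\exp\Bigl(-\frac{S_k^2}{2\sigma^2d_{1k}}\Bigr).\tag{3}$$

## 3 Equivalent Channel and the Reliability Function

### 3.1 The channel of one column

Consider the *one-peak posteriors* $\theta^i=\lambda\mathbf e_i+(1-\lambda)\mathbf 1/M$. If a column has a fraction $p=1-q$ of ones, its positive side has mass $\lambda w_{ij}+(1-\lambda)p$. The two possible log-odds differ by
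$$G(p)=\ln\Bigl(1+\frac{\gamma}{pq}\Bigr),$$
which takes every value in $[2a,\infty)$.

Let $\varphi_b$ be the density of $\mathcal N(bG(p),\sigma^2)$ for $b\in\{0,1\}$. Let $I(p)$ be the mutual information of the channel $b\mapsto\varphi_b$ with a Bernoulli$(p)$ input. Since $I$ is continuous and $0<I(p)\le H(p)$, it attains its maximum
$$C^*=\max_{0<p<1}I(p).$$

For $\rho\in[0,1]$ and $\alpha=1/(1+\rho)$, define
$$Z(t)=\int\bigl(q\varphi_0^\alpha+pe^t\varphi_1^\alpha\bigr)^{1+\rho}dy,\qquad E_0(\rho,p)=\max_{t\in\mathbb R}\{(1+\rho)pt-\ln Z(t)\},$$
$$E_{\rm r}(R)=\sup_{0\le\rho\le1,\ 0<p<1}\{E_0(\rho,p)-\rho R\}.$$
Let $Q_{\rho,p,t}$ be the integrand of $Z(t)$, normalized to a probability density. We also need
$$E_1(\rho,p,s,c)=-p\ln\!\int\!\varphi_1\,(p+qe^{-sy-c})^\rho dy-q\ln\!\int\!\varphi_0\,(q+pe^{sy+c})^\rho dy .$$
We write $D$ for the Kullback–Leibler divergence and $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}$ for the Rényi divergence, with $D_1=D$.

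The next lemma collects standard properties of Gallager's function. Appendix A proves them.

**Lemma 1 (Gallager's function).** The maximizer $t^*=t^*(\rho,p)$ is unique and smooth. For $\rho\in(0,1]$:

- (a) $E_0(\rho,p)/\rho=qD_\alpha(\varphi_0\|Q_{\rho,p,t^*})+pD_\alpha(\varphi_1\|Q_{\rho,p,t^*})$, and this tends to $I(p)$ as $\rho\to0$.
- (b) At $t=t^*$ we have $\partial_tD_\alpha(\varphi_b\|Q_{\rho,p,t})=-u(\rho,p)(b-p)$, where $u$ is positive and continuous on $[0,1]\times(0,1)$.
- (c) $E_0(\rho,p)=E_1(\rho,p,s,c)$ for $s=\alpha G(p)/\sigma^2$ and some $c$.
- (d) $E_1(\rho,p,s,c)\le\rho I(p)$ for all $s$ and $c$.

### 3.2 The noise-limited regime

**Definition 1.** The pair $(\lambda,\sigma)$ is *noise-limited* if every maximizer $p$ of $I$ satisfies $G(p)<\sigma^2$.

Let $f(G)=G^2/(e^G-1)$. Its derivative has the sign of $2(1-e^{-G})-G$. Hence $f$ increases up to $G^*=1.5936\ldots$ and decreases afterwards, with maximum $f^*=0.6476\ldots$.

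**Lemma 2 (Explicit conditions).** For all $p$, $I(p)\le\gamma f(G(p))/(2\sigma^2)$. The pair $(\lambda,\sigma)$ is noise-limited if $\sigma\ge2\max\{1,a\}$. It is also noise-limited for each $\sigma>\sqrt{G^*}=1.262\ldots$ once $\lambda$ is small enough.

The proof is in Appendix B.

### 3.3 The goal: the best exponent per classifier

A *task* is a probability distribution on $\Omega(\lambda)$, namely the law of the posterior of a random input.

**Definition 2.** Let $R>0$ and $M=\lceil e^{NR}\rceil$. An exponent $E>0$ is *attainable* at rate $R$ if, for every sequence of tasks $\Pi_N$, there are $M\times N$ tables whose product decoders satisfy
$$\Pi_N\{\theta:\Delta(\theta)\le e^{-NE}\}\to1\qquad(N\to\infty).\tag{4}$$
The *reliability function* $E(R)$ is the supremum of the attainable exponents, or $0$ if there are none. The *capacity* is $C=\sup\{R:E(R)>0\}$.

Since $\Delta\le1$, condition (4) implies that the excess risk $\int\Delta\,d\Pi_N$ tends to zero.

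## 4 Upper Bound: Sufficiency at Positive Rates

**Strategy.** Competitors with a large posterior are few, and pairwise comparisons handle them (Lemma 4). The remaining competitors are exponentially many. For them we use Gallager's method, after Lemma 3 has reduced an arbitrary posterior to the channel of Section 3.1.

### 4.1 A random column

In this subsection $\theta\in\Omega(\lambda)$ is fixed. The entries $B_1,\dots,B_M$ of a column are i.i.d. Bernoulli$(p)$, and $x$ and $o$ are its mass and odds as in Section 2.2.

**Lemma 3 (One peak maximizes the mean odds).** Put $\bar o_1=q/(p+\beta)$ and $\bar o_0=p/(q+\beta)$, so that $\bar o_0\bar o_1=e^{-G(p)}$. Then $\mathbb E[o\mid B_1=b]\le\bar o_b$ for $b=0,1$.

*Proof.* By complementation it suffices to treat $b=1$. Write $\theta=\lambda\mathbf e_1+(1-\lambda)\nu$. Then $\nu$ is a probability vector with $\nu_1\ge\nu_k$ for all $k$. Let $U=\sum_k\nu_kB_k$ and $\psi(v)=(1-v)/(v+\beta)$. On $\{B_1=1\}$ we have $o=\psi(U)$.

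For $k\ne1$, put $U'=\sum_{i\ne1,k}\nu_iB_i$. Since $\psi$ decreases,
$$\mathbb E[(B_1-B_k)\psi(U)]=pq\,\mathbb E[\psi(\nu_1+U')-\psi(\nu_k+U')]\le0 .$$
Averaging over all $k$ with weights $\nu_k$ gives $\mathbb E[B_1\psi(U)]\le\mathbb E[U\psi(U)]$. The function
$$v\psi(v)=1+\beta-v-\frac{\beta(1+\beta)}{v+\beta}$$
is concave, and $\mathbb EU=p$. Hence $\mathbb E[B_1\psi(U)]\le p\psi(p)=p\bar o_1$. ∎

Let $g$ be the logit function clipped to $[\ln\beta,\,2a-\ln\beta]$. It is bounded and Lipschitz on $[0,1]$, and $g(x)\le\operatorname{logit}x$ for $x\ge\lambda$. The next lemma is the pairing argument of Kumoi et al. (2026, Lemma 1), applied to a random column.

**Lemma 4 (Mean signal).** For $k\ne1$, $\mathbb E[\mathbf 1\{B_1\ne B_k\}\,g(x)]\ge2pq\,a$.

*Proof.* Fix the other entries. The two patterns with $B_1\ne B_k$ each have probability $pq$. Their masses $x,x'\ge\lambda$ have sum $m=1+\theta_1-\theta_k\ge1+\lambda$, so
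$$\frac{(1-x)(1-x')}{xx'}=1-\frac{m-1}{xx'}\le\Bigl(\frac{2-m}{m}\Bigr)^2\le e^{-2a}.$$
Thus $g(x)+g(x')\ge2a$ if neither value is clipped. If one is clipped, it equals $2a-\ln\beta$, and the other is at least $\ln\beta$. ∎

### 4.2 Upper bounds on the excess error rate

**Proposition 1 (Low rates).** There are $K_0,K_1$, depending only on $\lambda$ and $\sigma$, with the following property. With probability at least $1-2/M$, an $M\times N$ matrix of independent fair bits satisfies
$$S_k\ge aN/2-K_0\sqrt{N\ln M},\qquad d_{1k}\le N/2+K_0\sqrt{N\ln M}\tag{5}$$
for all $\theta\in\Omega(\lambda)$ and all competitors $k$ simultaneously. If $\ln M/N$ is small enough, a table satisfying (5) has
$$\sup_{\theta\in\Omega(\lambda)}P_e(\theta)\le\exp\bigl(-N\kappa/2+K_1\sqrt{N\ln M}\bigr).\tag{6}$$

*Proof.* Fix the MAP category and $k$. Let
$$\hat S(\theta)=\sum_j\mathbf 1\{w_{1j}\ne w_{kj}\}g(x_j)\le S_k,\qquad X=\sup_\theta\bigl(\mathbb E\hat S(\theta)-\hat S(\theta)\bigr).$$
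Lemma 4 gives $\mathbb E\hat S\ge aN/2$. Each $x_j$ is a convex combination of the indicators $\mathbf 1\{w_{lj}=w_{1j}\}$.

Let $\zeta_j$ be independent random signs. Symmetrization, contraction and Massart's lemma (Shalev-Shwartz & Ben-David, 2014, Chapter 26) give
$$\mathbb EX\le2\operatorname{Lip}(g)\,\mathbb E\max_l\sum_j\zeta_j\mathbf 1\{w_{lj}=w_{1j}\}\le2\operatorname{Lip}(g)\sqrt{2N\ln M}.$$
McDiarmid's inequality gives $P(X>\mathbb EX+t)\le\exp(-t^2/(2N\|g\|_\infty^2))$, and Hoeffding's inequality controls $d_{1k}$. So for large $K_0$, each inequality in (5) fails with probability at most $M^{-3}$. A union bound over ordered pairs proves the first claim. Summing (3) over $k$ gives (6). ∎

**Proposition 2 (General rates).** Let $p\in(0,1)$, $\rho,s,\tau\in(0,1]$ and $c\in\mathbb R$. Write $E_1=E_1(\rho,p,s,c)$ and suppose $\tau E_1>\rho R$. Then
$$E(R)\ge\begin{cases}\min\{E_1-\rho R,\ 2pq\,\kappa\},&\tau=1,\\ \min\{\tau E_1-\rho R,\ (1-\tau)\kappa/2\},&\tau<1.\end{cases}$$

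*Proof.* Let $E$ be smaller than the right side. We construct a random matrix whose law does not depend on $\theta$. We show that with high probability it is a table with $P_e(\theta)\le e^{-NE}$. Here "with high probability" means with probability tending to one uniformly in $\theta\in\Omega(\lambda)$. Averaging over $\Pi_N$ then yields deterministic tables satisfying (4).

*Step 1: the table.* Let $n=\lceil\tau N\rceil$, and let $\mathcal T$ be the set of words of length $n$ and weight $\lfloor pn\rfloor$. Draw the rows of a first block from $\mathcal T$ uniformly without replacement. Lemma 1(d) gives $R<\tau H(p)$, so $M/|\mathcal T|\to0$. The block has two properties.

- (A) Given any set of other rows, the law of a row is at most $e^{o(N)}$ times the i.i.d. Bernoulli$(p)$ law.
- (B) Take a bounded function of $w_{1j}$, $w_{kj}$ and a partial sum $\sum_{i\in\mathcal A}\theta_iw_{ij}$ that is Lipschitz in the sum. With high probability, its average over $j\le n$ is within $o(1)$ of its mean for an i.i.d. Bernoulli$(p)$ column.

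Property (A) holds because each word has conditional probability at most $1/(|\mathcal T|-M)=e^{-nH(p)+o(N)}$.

For (B), generate each row from an i.i.d. row. First flip a random minimal set of bits to reach the required weight. If the resulting word is already in use, replace it by a uniform unused word. Each row changes in at most $\sqrt n+1+nM/|\mathcal T|=o(N)$ places in expectation. Since $\sum_i\theta_i=1$, the average in (B) changes by $o(1)$ in expectation. Chebyshev's inequality for the i.i.d. columns now gives (B).

If $\tau<1$, add a second block. Map the categories independently and uniformly to $N$ buckets by a function $h$. Draw an independent $N\times(N-n)$ matrix $W'$ of fair bits, and append row $h(i)$ of $W'$ to row $i$.

The result is a table with high probability. Given the earlier rows, any two positions of a first-block row show each of the four patterns with probability bounded below. So, except with probability $N^2e^{-\Omega(M)}$, no first-block column is constant, or equal or complementary to another column. Within $W'$ such defects have probability $O(N^22^{-N})$, and $h$ is onto with high probability.

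*Step 2: light competitors.* Fix a small $\eta>0$. Below, $\eta'$ denotes quantities that tend to $0$ with $\eta$. Call $k\ne1$ *heavy* if $\theta_k>\eta$, and *light* otherwise. There are at most $1/\eta$ heavy competitors. Split the light ones into at most $1+1/\eta$ groups, each of mass at most $2\eta$.

Fix a group $\mathcal K$. Let $\tilde o_j$ be the odds obtained by placing all of $\mathcal K$ opposite to category 1. These odds do not involve the rows in $\mathcal K$, and
$$o_j\le\tilde o_j\le o_j+2\eta/\lambda^2 .$$
Let $\mathcal G$ be the event that, for $b=0,1$, the average of $\tilde o_j$ over $\{j\le n:w_{1j}=b\}$ is at most $\bar o_b+3\eta/\lambda^2$. This event is determined by the rows outside $\mathcal K$. By Lemma 3 and (B), it holds with high probability.

Let $A_k$ be the first-block part of (2), and let $\tilde A_k\ge A_k$ be the same sum with $\tilde o_j$ in place of $o_j$. Then
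$$P_{\mathcal K}:=P_\varepsilon(A_k\ge0\text{ for some }k\in\mathcal K)\le\mathbb E_\varepsilon\Bigl(\sum_{k\in\mathcal K}e^{s\tilde A_k}\Bigr)^\rho .$$
Rows $1$ and $k$ have equal weight, so exactly half of their differing positions have $w_{1j}=0$. We may therefore multiply the factors of $e^{s\tilde A_k}$ at those positions by $e^{c'}$, and the other factors by $e^{-c'}$. Take $c'=c-s\ln\bar o_0$.

Now average over the rows in $\mathcal K$. Jensen's inequality and (A) give
$$\mathbb E[P_{\mathcal K}\mid\text{rows outside }\mathcal K]\le e^{o(N)}M^\rho\prod_{j\le n}F_{w_{1j}}(\tilde o_j),$$
where
$$F_0(o)=\mathbb E\,(q+po^se^{s\varepsilon+c'})^\rho,\qquad F_1(o)=\mathbb E\,(p+qo^se^{s\varepsilon-c'})^\rho .$$
Because $s,\rho\le1$, each $\ln F_b$ is continuous, increasing and concave. Because $\bar o_0\bar o_1=e^{-G(p)}$,
$$q\ln F_0(\bar o_0)+p\ln F_1(\bar o_1)=-E_1.$$
So on $\mathcal G$, Jensen's inequality across the columns bounds the product by $e^{-n(E_1-\eta')}$. By Markov's inequality, with high probability,
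$$\sum_{\mathcal K}P_{\mathcal K}\le e^{-N(\tau E_1-\rho R-\eta')}.\tag{7}$$

*Step 3: heavy competitors.* By Lemma 4 and (B), with high probability the following holds for every heavy $k$. The first block contributes at least $(2pqa-o(1))n$ to $S_k$, and $(2pq+o(1))n$ to $d_{1k}$. If $\tau=1$, then (3) gives each heavy competitor an exponent of at least $2pq\kappa$. Together with (7), this proves the first case.

*Step 4: the second block.* Let $\tau<1$. The second block acts as $W'$ on the bucket posterior $\vartheta_l=\sum_{h(i)=l}\theta_i$. The quantity
$$X=\sum_{i\ne k}\theta_i\theta_k\mathbf 1\{h(i)=h(k)\}$$
has mean at most $1/N$, so $X\le N^{-1/2}$ with high probability.

Let $\theta_2$ be the second largest posterior. For $l\ne h(1)$ we have $\vartheta_l^2\le\theta_2\vartheta_l+X$, and hence $\vartheta_l\le\theta_2+\sqrt X$. So for large $N$, bucket $h(1)$ leads by at least $\lambda-\eta$. It contains no heavy competitor, since that would give $X\ge\lambda\eta$.

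Apply Proposition 1 to $W'$, which has $N$ rows, with margin $\lambda-\eta$. Outside a noise event of probability at most $e^{-N((1-\tau)\kappa/2-\eta')}$, bucket $h(1)$ has the largest second-block score. In that case a light competitor can win only if $A_k\ge0$, which is covered by (7).

For heavy $k$, add (5) to the estimates of Step 3. With $\delta=2pq\tau+(1-\tau)/2$, this gives $S_k\ge(a\delta-\eta')N$ and $d_{1k}\le(\delta+\eta')N$. By (3), the exponent is at least $\kappa\delta-\eta'\ge(1-\tau)\kappa/2-\eta'$. Taking $\eta$ small completes the proof. ∎

## 5 Lower Bound: Necessity for Every Table and Decoder

**Strategy.** One-peak posteriors limit the rate through Fano's inequality. Two-peak posteriors limit the exponent through the average distance. Both limits depend only on the fractions $p_j=1-q_j$ of ones in the columns.

Let $\Pi^{(1)}$ be uniform on the posteriors $\theta^i$. Let $\Pi^{(2)}$ be uniform on
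$$\theta^{ik}=\lambda\mathbf e_i+(1-\lambda)\Bigl[\Bigl(1-\frac1N\Bigr)\frac{\mathbf e_i+\mathbf e_k}2+\frac{\mathbf 1}{NM}\Bigr],\qquad i\ne k .$$

**Proposition 3 (Converse).** For every table and decoder,
$$\int\Delta\,d\Pi^{(1)}\ge\lambda\Bigl(1-\frac{\ln2+\sum_jI(p_j)}{\ln M}\Bigr).\tag{8}$$
If (4) holds with $E>0$ for the task $\frac12(\Pi^{(1)}+\Pi^{(2)})$ and some decoders, then
$$R\le\frac1N\sum_jI(p_j)+o(1),\qquad E\le\frac{2\kappa}N\sum_jp_jq_j+o(1).\tag{9}$$

*Proof.* Under $\Pi^{(1)}$, the $Y_j$ are independent given the uniform index $i$, and $Y_j$ has mutual information $I(p_j)$ with $i$. Fano's inequality and (1) give (8). The first part of (9) follows.

The mean vectors of $Y$ under $\theta^{ik}$ and $\theta^{ki}$ agree where rows $i$ and $k$ agree. In the other $d_{ik}$ positions they differ in absolute value by $2a+O(1/N)$. By the Neyman–Pearson lemma,
$$P_e(\theta^{ik})+P_e(\theta^{ki})\ge2\Phi\bigl(-(a+o(1))\sqrt{d_{ik}}/\sigma\bigr).$$
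For all but a vanishing fraction of the pairs, the left side is at most $2e^{-NE}/\lambda$. These pairs have $\kappa d_{ik}\ge N(E-o(1))$. The average of $d_{ik}$ over all pairs is $\frac M{M-1}\sum_j2p_jq_j$, which gives the second part. ∎

## 6 Tightness: the Reliability Function Near Capacity

**Strategy.** The usual sphere-packing proof passes to a subcode of constant composition. That step is unavailable here, because the column densities of the whole table determine the channel. We keep the whole table and tilt the reference output law separately for each row. Near capacity, the gain from the tilt pays for the row's deviation from the average.

We use two identities. If $\alpha=1/(1+\rho)$ and $V\propto P^\alpha Q^{1-\alpha}$, direct computation gives
$$D_\alpha(P\|Q)=D(V\|Q)+\frac{D(V\|P)}\rho,\qquad \partial_\rho D_\alpha(P\|Q)=-\frac{D(V\|P)}{\rho^2}.\tag{10}$$
At $\rho=0$ the derivative is $-\frac12\operatorname{Var}_P\ln(P/Q)$.

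**Proposition 4 (Sphere packing).** There is $E_\circ=E_\circ(\lambda,\sigma)>0$ with the following property. Let $R\ge C^*/2$ and $0<E<E_\circ$. If (4) holds for $\Pi^{(1)}$ with some tables and decoders, then $E\le E_{\rm r}(R)$.

*Proof.* Fix $E'\in(0,E)$. It suffices to show $E'\le E_{\rm r}(R)$.

*Step 1: reference laws.* Call column $j$ *regular* if $H(p_j)\ge C^*/4$. The rows are distinct, so $\ln M\le\sum_jH(p_j)$. Hence at least $NC^*/4$ columns are regular.

In each other column, give the decoder $w_{ij}$ in place of $Y_j$. It can then simulate $Y_j$. Let $P_i$ be the law of this observation under $\theta^i$.

Let $\rho_0\in[0,1]$ be a parameter, to be chosen in Step 2. For regular $j$, put $t_j=t^*(\rho_0,p_j)$ and
$$\ell_j(b)=\partial_\rho D_{1/(1+\rho)}(\varphi_b\|Q_{\rho_0,p_j,t_j})\Big|_{\rho=\rho_0},\qquad \xi_j=\frac{\ell_j(1)-\ell_j(0)}{u(\rho_0,p_j)} .$$
Here $\varphi_b$ is the channel of column $j$, after a shift of $Y_j$ by a known constant.

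For $|z|\le1$, let $Q^z$ be the product law with factor $Q_{\rho_0,p_j,t_j+z\xi_j}$ in the regular columns and Bernoulli$(p_j)$ in the others. Define
$$\Lambda_i(\rho,z)=\frac1ND_{1/(1+\rho)}(P_i\|Q^z).$$

Rényi divergence is additive over the columns, and the terms of the non-regular columns do not depend on $(\rho,z)$. The parameters of the regular terms range over a compact set determined by $\lambda$ and $\sigma$. These terms are smooth in all parameters, including at $\rho=0$. Indeed, $\ln(Q_{\rho_0,p,t}/\varphi_b)$ grows at most linearly in $y$, and its parameter derivatives grow at most polynomially.

Since this log-ratio is not constant, each regular term has a strictly negative $\rho$-derivative, by (10) and the formula for $\rho=0$. So there is $K=K(\lambda,\sigma)\ge1$ such that, for all $i$, all $\rho_0,\rho\in[0,1]$ and all $|z|\le1$:

- the first and second derivatives of $\Lambda_i$ in $(\rho,z)$ have absolute value at most $K$;
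- $\partial_\rho\Lambda_i\le-1/K$.

Choose $E_\circ\le1/(4K^5)$ so small that $\sup_pE_0(\rho,p)/\rho\ge C^*/4$ for $0<\rho\le\sqrt{KE_\circ}$. This is possible by Lemma 1(a).

*Step 2: the tilt.* Let $\mathcal I=[\sqrt{E'/K},\sqrt{KE'}]$. The average over $i$ of $-\rho_0^2\,\partial_\rho\Lambda_i(\rho_0,0)$ is continuous in $\rho_0$ and lies between $\rho_0^2/K$ and $K\rho_0^2$. Choose $\rho_0\in\mathcal I$ at which it equals $E'$. Then Lemma 1(b) gives
$$y_i:=\partial_\rho\Lambda_i(\rho_0,0)+\frac{E'}{\rho_0^2}=\frac1N\sum_{j\text{ regular}}(\ell_j(1)-\ell_j(0))(w_{ij}-p_j)=-\partial_z\Lambda_i(\rho_0,0).$$
In particular $|y_i|\le K$. Put $J_i=\Lambda_i(\rho_0,0)-E'/\rho_0$.

For $\rho\in\mathcal I$,
$$-\frac{E'}\rho=-\frac{E'}{\rho_0}+\frac{E'(\rho-\rho_0)}{\rho_0^2}-\frac{E'(\rho-\rho_0)^2}{\rho\rho_0^2},\qquad \frac{E'}{\rho\rho_0^2}\ge2K .$$
Adding the second-order Taylor bound for $\Lambda_i$ gives
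$$\begin{aligned}\Lambda_i(\rho,z)-\frac{E'}\rho&\le J_i+y_i(\rho-\rho_0)-K(\rho-\rho_0)^2-y_iz+Kz^2\\&\le J_i+K\Bigl(z-\frac{y_i}{2K}\Bigr)^2.\end{aligned}\tag{11}$$
Let $z_i$ be a multiple of $1/N$ nearest to $y_i/(2K)$.

*Step 3: change of measure.* By continuity, some $\rho_i\in\mathcal I$ satisfies $-\rho_i^2\,\partial_\rho\Lambda_i(\rho_i,z_i)=E'$. Let $V_i\propto P_i^{\alpha_i}(Q^{z_i})^{1-\alpha_i}$ with $\alpha_i=1/(1+\rho_i)$. By (10) and (11),
$$D(V_i\|P_i)=NE',\qquad D(V_i\|Q^{z_i})\le NJ_i+K/N .$$
Under the product law $V_i$, both log-likelihood ratios have variance $O(N)$, uniformly in $i$. The non-regular columns contribute only constants. So both ratios are within $N^{2/3}$ of their means with probability $1-o(1)$.

Let $\mathcal D_i$ be the event that the decoder outputs $i$. Call $i$ *good* if $P_i(\mathcal D_i^c)\le e^{-NE}/\lambda$. By (1) and (4), all but $o(M)$ indices are good. For a good $i$,
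$$V_i(\mathcal D_i^c)\le o(1)+e^{NE'+N^{2/3}}P_i(\mathcal D_i^c)=o(1),$$
and therefore $Q^{z_i}(\mathcal D_i)\ge e^{-NJ_i-o(N)}$. The events $\mathcal D_i$ are disjoint and $z_i$ takes at most $2N+1$ values, so
$$\sum_{i\text{ good}}e^{-NJ_i}\le e^{o(N)} .$$

*Step 4: averaging.* By Jensen's inequality, the average of $J_i$ over the good indices is at least $R-o(1)$. Every $J_i$ is at least $-E'/\rho_0\ge-1$, so the same holds for the average over all indices.

In the average of $N\Lambda_i(\rho_0,0)$, a regular column contributes $E_0(\rho_0,p_j)/\rho_0$, by Lemma 1(a). Any other column contributes $H(p_j)<C^*/4$. Hence
$$R-o(1)\le\frac{\sup_pE_0(\rho_0,p)-E'}{\rho_0},$$
which gives $E'\le E_{\rm r}(R)+o(1)$. ∎

## 7 Main Theorem and Specific Codes

Define
$$r_+=\frac{f^*}{2\sigma^2}=\frac{0.3238\ldots}{\sigma^2},\qquad r_-=\sup_{G>0,\ 0<s\le1}\frac{sG-s^2\sigma^2/2}{e^G-1}.$$
Then $0<r_-\le r_+$. If $\sigma^2\ge G^*$, the choice $G=G^*$, $s=G^*/\sigma^2$ shows that $r_-=r_+$.

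**Theorem 1 (Coding theorem for ECOC).** Let $0<\lambda<1$ and $\sigma>0$.

1. **Capacity.** If $R>C^*$, every table and decoder has excess risk at least $\lambda(1-C^*/R)-o(1)$ on $\Pi^{(1)}$. If $(\lambda,\sigma)$ is noise-limited, then $E(R)>0$ for all $R<C^*$, so
$$C=\max_{0<p<1}I(p).$$
2. **High rates.** If $(\lambda,\sigma)$ is noise-limited, there is $R_1<C$ such that $E(R)=E_{\rm r}(R)$ for $R_1\le R\le C$.
3. **Low rates.** For all small $R$,
$$\kappa/2-K_1\sqrt R\le E(R)\le\kappa/2 .$$
One sequence of tables attains the lower bound for all $\theta\in\Omega(\lambda)$ simultaneously.
4. **All rates, small margin.** Fix $\sigma$ and $r>0$, and let $\lambda\to0$. Then $r_--o(1)\le C/\lambda\le r_++o(1)$, and
$$\Bigl(1-\frac r{r_-}\Bigr)^{+}-o(1)\le\frac{\sigma^2}{\lambda^2}E(r\lambda)\le\Bigl(1-\frac r{r_+}\Bigr)^{+}+o(1).$$
The two sides coincide when $\sigma\ge\sqrt{G^*}=1.262\ldots$.

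All upper bounds on $C$ and $E(R)$ remain valid if arbitrary decoders are allowed.

*Proof.* **Part 1.** The converse is (8). For $R<C^*$, take a maximizer $p$ of $I$. By Lemma 1(a), $E_0(\rho,p)>\rho R$ for small $\rho$. Since $G(p)<\sigma^2$, the value of $s$ in Lemma 1(c) is at most $1$. Proposition 2 with $\tau=1$ gives $E(R)>0$.

**Part 2.** The supremum of $I$ over $\{p:G(p)\ge\sigma^2\}$ is less than $C^*$. Choose $R_1\in[C^*/2,C^*)$ above this supremum, with
$$C^*-R_1<\min\{E_\circ,\ 2\kappa\gamma/(e^{\sigma^2}-1)\}.$$
Let $R\in[R_1,C^*]$, and take any $(\rho,p)$ with $E_0(\rho,p)>\rho R$. By Lemma 1(c,d), $I(p)>R$, and so $G(p)<\sigma^2$. Therefore $s\le1$ and $pq>\gamma/(e^{\sigma^2}-1)$, and
$$E_0(\rho,p)-\rho R\le C^*-R<\min\{E_\circ,\ 2pq\kappa\}.$$
Proposition 2 gives $E(R)\ge E_{\rm r}(R)$. Also $E_{\rm r}(R)<E_\circ$. If $E(R)$ exceeded $E_{\rm r}(R)$, some exponent in $(E_{\rm r}(R),E_\circ)$ would be attainable, contradicting Proposition 4.

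**Part 3.** The upper bound follows from (9) and $p_jq_j\le1/4$. For small $R$, a matrix of fair bits is a table with high probability, and (6) gives the lower bound.

**Part 4.** As $\lambda\to0$, we have $\gamma\sim\lambda$ and $\kappa/2\sim\lambda^2/\sigma^2$. Lemma 2 and $f(G(p))\le G(p)\le\gamma/(pq)$ give
$$\frac{I(p)}{\gamma r_+}\le\min\Bigl\{1,\frac{2\gamma}{pq}\Bigr\}.$$
Treating $pq\le\sqrt\gamma$ and $pq>\sqrt\gamma$ separately, we obtain $I(p)/(\gamma r_+)+4pq\le1+4\sqrt\gamma$. By (9), every attainable exponent satisfies
$$\frac R{\gamma r_+}+\frac E{\kappa/2}\le1+4\sqrt\gamma .$$
This proves both upper bounds.

For the lower bounds, let $r<r_-$ and $\tau\in(r/r_-,1)$. Choose $G>0$ and $s,\rho\in(0,1]$ with
$$\tau\,\frac{sG-(1+\rho)s^2\sigma^2/2}{e^G-1}>r .$$
Take $p<1/2$ with $G(p)=G$, so that $p\sim\lambda/(e^G-1)$, and take $c=-s^2\sigma^2/2$.

The second integral in $E_1$ is at most $1$ by Jensen's inequality. Dominated convergence in the first gives
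$$\liminf_{\lambda\to0}E_1/p\ge\rho\bigl(sG-(1+\rho)s^2\sigma^2/2\bigr).$$
So $\tau E_1-\rho r\lambda$ is at least a positive multiple of $\lambda$, whereas $\kappa=O(\lambda^2)$. Proposition 2 gives $E(r\lambda)\ge(1-\tau)\kappa/2$ for small $\lambda$. Finally let $\tau\downarrow r/r_-$. ∎

For comparison, suppose that the $n$vR bound $(M-1)e^{-\kappa d}$ held at the Plotkin limit $d=N/2$. It would give the exponent $\kappa/2-R$, which vanishes at $R\sim\lambda^2/\sigma^2$. For $\sigma\ge1.263$ and small $\lambda$, the capacity is larger by a factor of about $0.3238/\lambda$.

The optimal tables in part 4 have two kinds of columns. Sparse columns, with $p\approx0.255\lambda$, eliminate the light competitors. Balanced columns decide among the heavy ones.

### 7.1 Specific codes

Kumoi et al. (2026, Section 7.1) left open the exponents per unit distance of the Hadamard code ($N=M-1$, $d=M/2$) and the Exhaustive code ($N=2^{M-1}-1$, $d=2^{M-2}$). The next result gives both, on a family of posteriors that contains the one defining their reliability function.

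**Proposition 5 (Hadamard and Exhaustive codes).** Consider equidistant tables of distance $d$ with $M\to\infty$ and $d/N\to1/2$. Let $\theta_1>\theta_2>0$ be fixed and $\max_{i\ge3}\theta_i\to0$. For every assignment of code words to categories,
$$-\frac{\ln\Delta(\theta)}d\to\frac1{2\sigma^2}\ln^2\frac{1+\theta_1-\theta_2}{1-\theta_1+\theta_2}.$$

*Proof.* Put $v_{ij}=2w_{ij}-1$ and $T_j=\sum_{i\ge3}\theta_iv_{ij}$. Distinct rows of $(v_{ij})$ have inner product $N-2d$, so
$$\frac1N\sum_jT_j^2\le\max_{i\ge3}\theta_i+|1-2d/N|\to0 .$$
Moreover $2x_j=1+\theta_1+\theta_2v_{1j}v_{2j}+v_{1j}T_j$. Outside a set of $o(N)$ columns, therefore,
$$x_j\ge(1+\theta_1-\theta_2)/2-o(1),$$
with equality up to $o(1)$ when column $j$ separates categories 1 and 2.

Every column has $x_j\ge\theta_1$, and every column separating 1 and 2 has $x_j\le1-\theta_2$. Let $a'=\ln\frac{1+\theta_1-\theta_2}{1-\theta_1+\theta_2}$. It follows that $S_2=(a'+o(1))d$, and that $S_k\ge(a'-o(1))d$ uniformly in $k$.

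Equidistant points are affinely independent, so $M\le N+1$ and $\ln M=o(d)$. Now apply (1) and (3), using $k=2$ for the lower bound on $\Delta$ and the sum over $k$ for the upper bound. ∎

For $\theta_1=0.5$, $\theta_2=0.25$ and $\sigma=1$, this exponent is $0.1305$, against $0.1509$ for $n$vR codes with fixed $n\ge2$.

## 8 Discussion: What the Theorem Leaves Open

*(i) Low noise.* The noise-limited condition serves only to ensure $s\le1$, which makes $F_b$ concave in Proposition 2. Without it we have bounds on the capacity but not its value. At $\sigma=1$, taking $s=1$ and $G=1.2$ gives $0.301\le C/\lambda\le0.324$ for small $\lambda$.

*(ii) Exceptional inputs.* In parts 1, 2 and 4 of Theorem 1, the table is drawn without knowledge of the task and may fail on a vanishing fraction of its inputs. The excess risk tends to zero, but we do not claim that it does so with exponent $E(R)$. Only part 3 gives one table for all posteriors.

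*(iii) Intermediate rates.* At fixed $\lambda$, the value of $E(R)$ for $0<R<R_1$ remains open, and we have not estimated $R_1$.

*(iv) Correlation.* All results assume independent noise. Kumoi et al. (2026, Theorem 2) show that noise shared within categories can prevent the excess error rate of the product decoder from vanishing.

## 9 Conclusion

We extended the zero-rate analysis of Kumoi et al. (2026) to a coding theorem at positive rates. In the noise-limited regime, $\ln M/\max_pI(p)$ classifiers are asymptotically necessary and sufficient for a vanishing excess risk on every task with margin $\lambda$. In that regime the product decoder attains the best exponent of any decoder near capacity. For small margins and $\sigma\ge1.263$, the whole tradeoff between rate and exponent is a straight line. The capacity at low noise is the main remaining question.

## Appendix A: Proof of Lemma 1 (Gallager's function)

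Put
$$\Psi=q\varphi_0^\alpha+pe^t\varphi_1^\alpha,\qquad \pi=\frac{pe^t\varphi_1^\alpha}{\Psi},\qquad Z_b=\int\varphi_b^\alpha\Psi^\rho,\qquad Q=Q_{\rho,p,t}.$$
Then $Z=qZ_0+pe^tZ_1$, and
$$(\ln Z)'=(1+\rho)\mathbb E_Q\pi,\qquad(\ln Z)''=(1+\rho)\mathbb E_Q[\pi(1-\pi)]+(1+\rho)^2\operatorname{Var}_Q\pi>0 .$$
The slope increases from $0$ to $1+\rho$. So $t^*$ is unique, and it is smooth by the implicit function theorem. At $t^*$ we have $\mathbb E_Q\pi=p$, which means $e^{t^*}Z_1=Z=Z_0$.

(a) We have
$$\rho D_\alpha(\varphi_b\|Q)=\rho\ln Z-(1+\rho)\ln Z_b.\tag{12}$$
At $t^*$, the average of (12) with weights $q,p$ is $(1+\rho)pt^*-\ln Z=E_0$. The limit follows by continuity, since $t^*(0,p)=0$ and $Q_{0,p,0}=q\varphi_0+p\varphi_1$.

(b) Let $V_b=\varphi_b^\alpha\Psi^\rho/Z_b$. By (12), the derivative at $t^*$ is $(1+\rho)(p-\mathbb E_{V_b}\pi)$. There $qV_0+pV_1=Q$, so
$$\mathbb E_{V_b}\pi-p=(\mathbb E_{V_1}\pi-\mathbb E_{V_0}\pi)(b-p).$$
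Both $\pi$ and $V_1/V_0$ increase strictly in $y$. Hence $u=(1+\rho)(\mathbb E_{V_1}\pi-\mathbb E_{V_0}\pi)$ is positive, and it is continuous up to $\rho=0$.

(c) Choose $c$ so that $e^{sy+c}=e^{t^*}(\varphi_1/\varphi_0)^\alpha$. The two integrals in $E_1$ become $e^{-\rho t^*}Z_1=e^{-(1+\rho)t^*}Z$ and $Z_0=Z$. Thus $E_1=E_0$.

(d) Let $(B,Y)$ be the input and output of the channel, and put
$$\hat P(b\mid y)=\frac{P(B=b)\,e^{b(sy+c)}}{q+pe^{sy+c}}.$$
Jensen's inequality gives $E_1\le\rho\,\bigl(H(p)+\mathbb E\ln\hat P(B\mid Y)\bigr)$. Since $\hat P$ is a conditional law, Gibbs' inequality bounds this by $\rho I(p)$. ∎

## Appendix B: Proof of Lemma 2 (explicit conditions)

Let $\chi=G(p)^2/\sigma^2$ and $X=(B-p)\sqrt\chi$. The channel is equivalent to $Y=X+\mathcal N(0,1)$. We first show
$$\frac{pq\chi}2-(pq)^2(e^\chi-1-\chi)\le I(p)\le\frac{pq\chi}2=\frac{\gamma f(G(p))}{2\sigma^2}.\tag{13}$$
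The upper bound is $I\le\mathbb E\,D(\mathcal N(X,1)\|\mathcal N(0,1))$.

For the lower bound, apply the Donsker–Varadhan inequality with the test function $xy-x^2/2$. With $X'$ an independent copy of $X$, it gives
$$I\ge\tfrac12\mathbb EX^2-\ln\mathbb Ee^{XX'}.$$
The product $XX'$ is at most $\chi$, has mean $0$, and has second moment $(pq\chi)^2$. For $v\le\chi$ we have $e^v\le1+v+v^2(e^\chi-1-\chi)/\chi^2$. Together with $\ln(1+v)\le v$, this proves (13).

If $\sigma^2\ge G^*$, then (13) and the monotonicity of $f$ show that every $p$ with $G(p)\ge\sigma^2$ has $I(p)\le\gamma f(\sigma^2)/(2\sigma^2)$. It remains to find a density with a larger value of $I$.

If $\sigma\ge2\max\{1,a\}$, choose $p$ with $G(p)=\sigma$. Then $\chi=1$, and (13) with $pq\le1/4$ gives $I(p)\ge0.64\,\gamma f(\sigma)/(2\sigma^2)$. This suffices, because
$$\frac{f(\sigma^2)}{f(\sigma)}\le\sigma^2e^{\sigma-\sigma^2}\le4e^{-2}<0.55 .$$

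If $\sigma^2>G^*$ is fixed and $\lambda\to0$, choose $p$ with $G(p)=G^*$. Then $pq\to0$, so (13) gives $I(p)=(1-o(1))\gamma f^*/(2\sigma^2)$. This suffices, because $f^*>f(\sigma^2)$. ∎
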